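\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{tcolorbox}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtcolorbox{keybox}{colback=blue!3!white,colframe=blue!40!black,boxrule=0.6pt}

\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\dist}{\mathsf d}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\Jac}{\operatorname{Jac}}

\title{A Short Proof of the Local Wasserstein Defect Formula\\
for Generative Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
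One step of an order-$r$ ODE solver misplaces particles by about
$h^{r+1}\cE$, where $\cE$ is the leading term of its modified equation.  To
leading order, the Wasserstein error of their law is $h^{r+1}$ times the norm
of the gradient part of $\cE$.  This is the central result of Obzherin and
Khrulkov, who deduce it from an assumed first-order expansion of the
Wasserstein distance.  We give a short proof that does not use this
assumption.  The idea is that a lossy estimate suffices.  A single Kantorovich
potential bounds the effect of any smooth field by twice the norm of its
gradient part, and we apply this bound only to fields whose gradient part is
small.  The proof solves no Poisson equation, constructs no measure-preserving
flow, and does not use the Benamou--Brenier formula.  It treats Euclidean
space, the torus, and closed manifolds together, and needs no derivative of the
density.
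\end{abstract}

\section{Introduction}

A generative flow carries a density $p_t$ along a velocity field $w_t$, so that
\begin{equation}
\partial_tp_t+\nabla\cdot(p_tw_t)=0 .
\label{eq:ce}
\end{equation}
A sampler replaces the exact flow from $t$ to $t+h$ by a numerical step
$\Psi_h^w$.  For a method of order $r$, backward error analysis describes this
step as the flow of a modified field
\begin{equation}
w_h=w+h^r\cE_r[w]+h^{r+1}\rho_h[w].
\label{eq:modified}
\end{equation}
Part of the resulting particle error only rearranges mass and is not seen in
the sampled law.  Let $P_{\nabla,p_t}$ be the orthogonal projection of
$L^2(p_t)$ onto the closure of the gradient fields.  The main result of
\citet[Theorems~1 and~2]{OK2026a} is the pair of expansions
\begin{align}
(\Psi_h^w)_\#p_t-p_{t+h}
&=-h^{r+1}\nabla\cdot\bigl(p_t\cE_r[w]\bigr)+o(h^{r+1}),
\label{eq:main-density}\\
W_2\bigl((\Psi_h^w)_\#p_t,p_{t+h}\bigr)
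&=h^{r+1}\bigl\|P_{\nabla,p_t}\cE_r[w]\bigr\|_{L^2(p_t)}+o(h^{r+1}),
\label{eq:main-w2}
\end{align}
the first in the sense of distributions.  Their timestep rule and their
objective for choosing a velocity field are both built on the coefficient
in~\eqref{eq:main-w2}.

Taylor's formula gives \eqref{eq:main-density} and the lower bound in
\eqref{eq:main-w2}.  The difficulty is the upper bound: one must show that the
solenoidal part of $\cE_r[w]$ costs nothing.  The natural approach is to flow
along that part.  But a priori it is only an $L^2$ field, so one must either
prove that it is regular or smooth it while keeping its weighted divergence
exactly zero.  We avoid this step.  We approximate it by \emph{arbitrary}
smooth fields and pay for the violated constraint with a rough estimate.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{A short upper bound.}
The rough estimate comes from differentiating one Kantorovich potential along
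one smooth flow (Proposition~\ref{prop:rough}).  The triangle inequality then
gives the sharp constant.  Beyond basic real analysis and ODE theory, the only
inputs are Kantorovich duality and Rademacher's theorem.
\item \textbf{No chart hypothesis.}
We prove \eqref{eq:main-density}--\eqref{eq:main-w2} for every order and on all
three types of domain in \citet{OK2026a}, without their assumption of a regular
Wasserstein chart.  Uniformity in $w$ and $t$ follows from the same theorem by
compactness (Appendix~\ref{app:uniform}).
\end{enumerate}

\begin{keybox}
\textbf{Why a rough estimate is enough.}
Write $E=\cE_r[w]$, $P=P_{\nabla,p_t}$, and $\eps=h^{r+1}$.  We show that, for
some constant $c$ and every smooth compactly supported field $z$,
\[
\limsup_{h\to0}\ \eps^{-1}W_2\bigl((\Psi_h^w)_\#p_t,p_{t+h}\bigr)
\le\|E-z\|+c\,\|Pz\| .
\]
As $z\to E-PE$ in $L^2(p_t)$, the right side tends to $\|PE\|$, whatever the
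value of $c$.
\end{keybox}

\section{Related Work and Positioning}

\paragraph{Solver defects.}
Modified equations are treated in \citet{HLW2006}.  The formulas
\eqref{eq:main-density}--\eqref{eq:main-w2} are due to \citet{OK2026a}.  Their
Appendices~G and~H pass from the first to the second by assuming that the
perturbed densities lie in a chart where $W_2$ agrees to first order with its
tangent norm.  That passage is brief because the assumption contains the metric
statement, which does not follow from a distributional expansion
(Remark~\ref{rem:weak}).  A companion paper \citep{OK2026b} treats the order of
the marginal error for smooth, uniformly positive densities on the flat torus.
Its stability estimate (Theorem~4 there) removes the gradient part of the
velocity error and requires the remaining field to have a complete unique flow.

\paragraph{Linearization of the Wasserstein distance.}
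The link between optimal transport and the Helmholtz decomposition goes back to
\citet{Brenier1991} and \citet{Otto2001}.  For the linearization of $W_2$ as a
weighted negative Sobolev norm, see \citet[Section~7]{OV2000} and
\citet[Section~7.6]{Villani2003}.  Our lower bound is the classical
test-function argument from this literature.  \citet[Chapter~8]{AGS2008}
identify the metric speed of an absolutely continuous curve, at almost every
time, through their theory of the continuity equation with rough velocities.
They also show that optimal displacements lie in the closure of the gradients,
a fact we reprove in the case needed.

\citet[Theorem~1]{Peyre2018} proves
$W_2(\mu,\nu)\le2\|\mu-\nu\|_{\dot H^{-1}(\mu)}$ from the formula of
\citet{BB2000}.  Proposition~\ref{prop:rough} is an infinitesimal form of his
inequality, and we claim no novelty for the estimate itself.  We derive it
directly from the optimality condition for a potential, so that no dynamic
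transport theory is imported.

\paragraph{Invisibility of solenoidal fields.}
The closest work is \citet{FGR2026}.  For a positive $C^1$ density on a closed
manifold, their Theorem~3.17 shows that solenoidal fields do not affect $W_2$
at first order.  Their mechanism is the measure-preserving flow of such a
field, and they prove that regular solenoidal fields are dense among the
square-integrable ones (their Lemma~3.14).  Their lower bound (Lemma~3.7) comes
from an asymptotic expansion of a $c$-transform.  Thus the tangent formula at a
fixed regular density is known.  Our contribution is the route to it and to
\eqref{eq:main-w2}: a non-sharp estimate, applied to unconstrained
approximations of the solenoidal part, replaces the construction of regular
solenoidal fields.

\section{Gradient Fields and Transport Potentials}
\label{sec:setting}

\paragraph{Analytic setting.}
The space $M$ is either $\R^d$ or a closed connected Riemannian manifold, such
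as a flat torus.  Its distance is $\dist$.  When $M$ is compact, the term $|x|$
in a growth bound is read as $0$.  We fix a continuous, strictly positive
probability density $p$ with finite second moment, and identify densities with
measures.  The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to
$L^2(p)$.  We use the triangle inequality for $W_2$ and two bounds that are
immediate from its definition by couplings:
\begin{equation}
W_2(F_\#p,G_\#p)\le\|\dist(F,G)\|,
\qquad
W_2(F_\#\mu,F_\#\nu)\le\Lip(F)\,W_2(\mu,\nu).
\label{eq:couplings}
\end{equation}

\begin{definition}[Gradient projection]
Let $\cG_p$ be the closure of $\{\nabla\phi:\phi\in C_c^\infty(M)\}$ in
$L^2(p)$, and let $P=P_{\nabla,p}$ be the orthogonal projection onto $\cG_p$.
Thus
\begin{equation}
\|Pz\|=\sup\bigl\{\langle z,\nabla\phi\rangle:
\phi\in C_c^\infty(M),\ \|\nabla\phi\|\le1\bigr\}.
\label{eq:dual-norm}
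\end{equation}
\end{definition}

\paragraph{Kantorovich duality.}
We use the following form of the duality theorem
\citep[Theorem~5.10(iii)]{Villani2009}.  Let $\mu,\nu$ be probability measures
on $M$ with finite second moments.  Then there are an optimal coupling $\pi$
and functions $f\in L^1(\mu)$, $g\in L^1(\nu)$, with values in
$[-\infty,\infty)$, such that
\begin{equation}
f(x)=\inf_y\bigl[\tfrac12\dist(x,y)^2-g(y)\bigr]\ \text{ for all }x,
\qquad
f(x)+g(y)=\tfrac12\dist(x,y)^2\ \ \pi\text{-a.e.}
\label{eq:kantorovich}
\end{equation}

\begin{proposition}[One potential as a test function]
\label{prop:potential}
Let $\nu$ be a probability measure with bounded density relative to $p$, and
put $W=W_2(p,\nu)$.  There is a locally Lipschitz $f\in L^1(p)$ such that
\[
\tfrac12W^2\le\int f\,d(p-\nu),
\qquad
\|\nabla f\|\le W,
\qquad
\nabla f\in\cG_p .
\]
\end{proposition}

\begin{proof}
Take $f$ and $\pi$ from \eqref{eq:kantorovich} with $\mu=p$.  On compact $M$,
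$f$ is an infimum of uniformly Lipschitz functions.  On $\R^d$, the function
$\frac12|x|^2-f$ is convex and finite almost everywhere, hence everywhere.  In
both cases $f$ is locally Lipschitz, and by Rademacher's theorem it is
differentiable almost everywhere.

By \eqref{eq:kantorovich}, for $\pi$-almost every $(x,y)$ the point $x$
minimizes $\frac12\dist(\cdot,y)^2-f$.  Comparing $x$ first with $y$ and then
with points near $x$ gives
\[
\tfrac12\dist(x,y)^2\le f(x)-f(y),
\qquad
|\nabla f(x)|\le\dist(x,y).
\]
Integrating the first inequality and the square of the second against $\pi$
proves the first two claims.

The third is a routine approximation.  Truncating $f$ at $\pm k$ changes its
gradient by $\mathbf 1_{\{|f|\ge k\}}\nabla f$, which tends to zero in
$L^2(p)$.  So we may take $f$ bounded.  On $\R^d$, multiplying by a cutoff
$\chi_R=\chi(\cdot/R)$ then changes the gradient by
$(\chi_R-1)\nabla f+O(1/R)$, so we may take $f$ compactly supported.  Finally
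mollify, using a partition of unity if $M$ is a manifold.  The gradients
converge in $L^2(p)$ because $p$ is locally bounded.
\end{proof}

\section{One-Step Density Defect}
\label{sec:density}

We first isolate what the proof needs from a solver.  Let $h\to0$, possibly
along a sequence, and put $\eps=h^{r+1}$.  Differences of points near $x$ are
taken in a chart around $x$.  If $a_h,b_h\to x$ and $(a_h-b_h)/\eps\to\xi$,
then the tangent vector $\xi$ does not depend on the chart, and
\begin{equation}
\frac{\phi(a_h)-\phi(b_h)}{\eps}\to\nabla\phi(x)\cdot\xi
\quad(\phi\in C^1),
\qquad
\frac{\dist(a_h,b_h)}{\eps}\to|\xi| .
\label{eq:first-order}
\end{equation}

\begin{definition}[Leading displacement]
\label{def:displacement}
A family of pairs of Borel maps $\Phi_h,\Psi_h:M\to M$ has \emph{leading
displacement} $E$ if, for some constant $K$ and some $m\in L^2(p)$,
\begin{enumerate}
\item[(i)] $\Phi_h\to\Id$ in $C^1$ on compact sets, and $\Lip(\Phi_h)\le K$;
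\item[(ii)] $(\Psi_hx-\Phi_hx)/\eps\to E(x)$ and
$\dist(\Psi_hx,\Phi_hx)\le\eps\,m(x)$ for every $x$.
\end{enumerate}
\end{definition}

\paragraph{Solver assumptions.}
For a solver we take $p=p_t$.  The maps $\Phi_h$ and $\Psi_h^w$ are the flows
from $t$ to $t+h$ of $w$ and of the field $w_h$ in \eqref{eq:modified}.  We
make the standing smoothness and decay assumptions of \citet{OK2026a} explicit
as follows: $w$, $\nabla w$, and $\cE_r[w]$ are continuous in $(t,x)$, and for
small $h$
\begin{equation}
|\nabla w|\le C,
\qquad
|w|+|\cE_r[w]|+|\rho_h[w]|\le C(1+|x|).
\label{eq:growth}
\end{equation}
That $w$ transports $p_t$ means $p_{t+h}=(\Phi_h)_\#p_t$.  For $C^1$ densities
this is equivalent to \eqref{eq:ce}, which says that
$p_{t+s}(\Phi_sx)\Jac\Phi_s(x)$ is constant in $s$.

\begin{proposition}[Particle error]
\label{prop:solver}
Under these assumptions, $(\Phi_h,\Psi_h^w)$ has leading displacement
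$\cE_r[w](t,\cdot)$.
\end{proposition}

\begin{proof}
Let $x_s$ and $y_s$, $0\le s\le h$, be the trajectories of $w$ and $w_h$ that
start from $x$ at time $t$.  If $M$ is compact and $h$ is small, both stay in
one chart of a fixed finite atlas, and we compute there.  Gr\"onwall's
inequality gives $D\Phi_h=I+O(h)$ and
\[
|x_s-x|+|y_s-x|\le C'h(1+|x|),
\qquad
|y_s-x_s|\le C'h^{r+1}(1+|x|).
\]
Subtracting the two integral equations and using the last bound,
\begin{equation}
y_h-x_h=h^r\int_0^h\cE_r[w](t+s,y_s)\,ds+O\bigl(h^{r+2}(1+|x|)\bigr).
\label{eq:particle}
\end{equation}
All constants depend only on $C$ and $M$.  Since $\cE_r[w]$ is continuous,
(i) and (ii) follow, with $m$ a multiple of $1+|x|$.
\end{proof}

\paragraph{Euler specialization.}
The Euler step $\Psi_h^wx=x+hw_t(x)$ needs no modified equation.  Suppose that
$w$ is $C^1$ in $(t,x)$, that $\nabla w$ is bounded, and that $w$ and
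$\partial_tw$ grow at most linearly.  With $a_w=\partial_tw+\nabla w\,w$,
Taylor's formula reads
\[
\Psi_h^wx-\Phi_hx=-\int_0^h(h-s)\,\ddot x_s\,ds,
\qquad
\ddot x_0=a_w(t,x),
\qquad
|\ddot x_s|\le C'(1+|x|).
\]
So the leading displacement is $-\frac12a_w$, with $r=1$.  On a curved manifold
the same computation applies to $\exp_x(hw_t(x))$, in normal coordinates
at~$x$.

\begin{theorem}[Density defect]
\label{thm:density}
If $(\Phi_h,\Psi_h)$ has leading displacement $E$, then for every
$\phi\in C_c^\infty(M)$,
\[
\int\phi\,d\bigl((\Psi_h)_\#p-(\Phi_h)_\#p\bigr)
=\eps\langle E,\nabla\phi\rangle+o(\eps).
\]
\end{theorem}

\begin{proof}
By \eqref{eq:first-order}, the quotient
$(\phi\circ\Psi_h-\phi\circ\Phi_h)/\eps$ tends pointwise to
$\nabla\phi\cdot E$.  It is dominated by $\Lip(\phi)\,m$.
\end{proof}

\section{One-Step Wasserstein Defect}
\label{sec:w2}

\begin{proposition}[Rough estimate]
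\label{prop:rough}
Let $S_s$ be the flow of a smooth compactly supported vector field $z$.  Then,
as $\eps\downarrow0$,
\[
W_2\bigl((S_\eps)_\#p,p\bigr)\le2\eps\|Pz\|+o(\eps).
\]
\end{proposition}

\begin{proof}
We have $(S_s)_\#p=\theta_sp$ with
$\theta_s=(p\circ S_{-s})\Jac S_{-s}/p$.  This ratio equals $1$ off the support
of $z$.  It tends to $1$ uniformly as $s\to0$, because $p$ is continuous and
positive.  Take $W$ and $f$ from Proposition~\ref{prop:potential} with
$\nu=\theta_\eps p$.  Then
\begin{equation}
\tfrac12W^2
\le\int(f-f\circ S_\eps)\,p
=-\int_0^\eps\langle\nabla f,\theta_sz\rangle\,ds
\le W\int_0^\eps\|P(\theta_sz)\|\,ds .
\label{eq:key}
\end{equation}
The equality is the chain rule $\partial_sf(S_sx)=(\nabla f\cdot z)(S_sx)$,
which holds for almost every $(s,x)$ since each $S_s$ is a diffeomorphism.  The
last inequality uses $\nabla f\in\cG_p$ and $\|\nabla f\|\le W$.  If $W>0$,
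divide by $W$ and use $\theta_sz\to z$ in $L^2(p)$.
\end{proof}

\begin{theorem}[Wasserstein defect]
\label{thm:w2}
If $(\Phi_h,\Psi_h)$ has leading displacement $E$, then
\[
D_h:=W_2\bigl((\Psi_h)_\#p,(\Phi_h)_\#p\bigr)=\eps\|PE\|+o(\eps).
\]
\end{theorem}

\begin{proof}
\emph{Upper bound.}
Let $z$ be any smooth compactly supported field, with flow $S_s$.  Passing
through the measure $(\Phi_h\circ S_\eps)_\#p$ and using \eqref{eq:couplings},
\[
D_h\le\|\dist(\Psi_h,\Phi_h\circ S_\eps)\|
+K\,W_2\bigl((S_\eps)_\#p,p\bigr).
\]
By (i), $(\Phi_hS_\eps x-\Phi_hx)/\eps\to z(x)$.  Hence, by (ii) and
\eqref{eq:first-order}, $\dist(\Psi_h,\Phi_h\circ S_\eps)/\eps$ tends pointwise
to $|E-z|$.  It is dominated by $m+K\sup|z|\in L^2(p)$.  Together with
Proposition~\ref{prop:rough}, this gives
\[
\limsup_{h\to0}D_h/\eps\le\|E-z\|+2K\|Pz\| .
\]
Smooth compactly supported fields are dense in $L^2(p)$, so we may let
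$z\to E-PE$.  The right side tends to $\|PE\|$.

\emph{Lower bound.}
Let $\phi\in C_c^\infty(M)$ with $\|\nabla\phi\|\le1$.  Taylor's formula along
a shortest geodesic gives
$\phi(y)-\phi(x)\le|\nabla\phi(x)|\,\dist(x,y)+C_\phi\,\dist(x,y)^2$.
Integrating against an optimal coupling and applying Cauchy--Schwarz,
\[
\int\phi\,d\bigl((\Psi_h)_\#p-(\Phi_h)_\#p\bigr)
\le\bigl(\bigl\||\nabla\phi|\circ\Phi_h\bigr\|+C_\phi D_h\bigr)D_h
\le(1+o(1))\,D_h ,
\]
since $\Phi_h\to\Id$ and $D_h\to0$.  By Theorem~\ref{thm:density},
$\liminf D_h/\eps\ge\langle E,\nabla\phi\rangle$.  The supremum over $\phi$ is
$\|PE\|$, by \eqref{eq:dual-norm}.
\end{proof}

\begin{corollary}[Theorems 1 and 2 of Obzherin and Khrulkov]
\label{cor:main}
Under the solver assumptions of Section~\ref{sec:density}, the expansions
\eqref{eq:main-density} and \eqref{eq:main-w2} hold, and in distributions
\begin{equation}
\partial_tp_t+\nabla\cdot(p_tw_h)
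=h^r\nabla\cdot\bigl(p_t\cE_r[w]\bigr)
+h^{r+1}\nabla\cdot\bigl(p_t\rho_h[w]\bigr).
\label{eq:residual}
\end{equation}
Under the assumptions of the Euler specialization,
\[
W_2\bigl((\Id+hw_t)_\#p_t,p_{t+h}\bigr)
=\frac{h^2}{2}\|P_{\nabla,p_t}a_w\|_{L^2(p_t)}+o(h^2).
\]
\end{corollary}

\begin{proof}
Apply Theorems~\ref{thm:density} and~\ref{thm:w2} with $p=p_t$ and the leading
displacements found in Section~\ref{sec:density}.  For \eqref{eq:residual},
insert \eqref{eq:modified} and use \eqref{eq:ce}.
\end{proof}

\begin{remark}[The role of the chart hypothesis]
\label{rem:weak}
A distributional expansion alone gives no upper bound of the same order on
$W_2$, as \citet[Section~2.2]{FGR2026} also note.  On $\R/\mathbb Z$, take
$\eps=1/n$ and $q_n=1+\frac12\cos2\pi nx$.  Then $q_n-1=o(\eps)$ in
distributions, but the $1$-Lipschitz function $(2\pi n)^{-1}\cos2\pi nx$ shows
that $W_2(q_n,1)\ge\eps/(8\pi)$.  The chart hypothesis of \citet{OK2026a}
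excludes such perturbations by assumption.  Theorem~\ref{thm:w2} shows that a
solver step satisfying our assumptions does not produce them.
\end{remark}

\section{Conclusion}

The local Wasserstein defect formula follows from two estimates, neither of
which is sharp in general.  Matching particles by their starting points charges
the full norm of a displacement.  One Kantorovich potential charges twice the
norm of its gradient part.  Using the first on the gradient part of the solver
error and the second on the rest gives the exact coefficient, and Taylor's
formula shows that it cannot be lowered.

\appendix
\section{Uniformity over Velocity Fields and Times}
\label{app:uniform}

\citet[Appendix~H]{OK2026a} obtain uniformity over a class of fields by
assuming that the chart remainder is uniform.  Here it follows from bounds on
the fields.  This appendix is not used in the proof of
Corollary~\ref{cor:main}.  For $0\le t<t+h\le1$, write
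\[
\Delta(w,t,h)=h^{-r-1}W_2\bigl((\Psi_h^w)_\#p_t,p_{t+h}\bigr),
\qquad
R(w,t)=\|P_{\nabla,p_t}\cE_r[w]\|_{L^2(p_t)} .
\]

\begin{proposition}[Uniform remainder]
Let $\mathcal A$ be a class of fields that transport the same path
$(p_t)_{0\le t\le1}$ and satisfy the solver assumptions with a common constant
$C$ and a common range of $h$.  Suppose that the fields $\cE_r[w]$,
$w\in\mathcal A$, are equicontinuous on compact subsets of $[0,1]\times M$, as
they are when their first derivatives have common local bounds.  Then
$\Delta(w,t,h)\to R(w,t)$ as $h\to0$, uniformly in $w\in\mathcal A$ and $t$.
\end{proposition}

\begin{proof}
Otherwise there are $w_n$, $t_n$, and $h_n\to0$ for which
$|\Delta(w_n,t_n,h_n)-R(w_n,t_n)|$ is bounded away from zero.  By the
Arzel\`a--Ascoli theorem we may assume that $t_n\to t$ and that
$\cE_r[w_n]\to\cE$ locally uniformly.  Put
$\ell=\|P_{\nabla,p_t}\cE(t,\cdot)\|_{L^2(p_t)}$.  We claim that
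\begin{equation}
\Delta(w_n,t_n,k_n)\to\ell
\qquad\text{whenever }0<k_n\le h_n .
\label{eq:claim}
\end{equation}

Let $\Theta_n$ be the flow of $w_n$ from $t$ to $t_n$, so that
$(\Theta_n)_\#p_t=p_{t_n}$.  Let $\Phi_n$ and $\Psi_n$ be the exact and
numerical steps of $w_n$ from $t_n$ to $t_n+k_n$.  The map
$\Phi_n\circ\Theta_n$ is the flow of $w_n$ over a time tending to zero, so it
satisfies (i) of Definition~\ref{def:displacement}.  We also have
$\Theta_nx\to x$ and $1+|\Theta_nx|\le C'(1+|x|)$.  Therefore
\eqref{eq:particle}, applied at the starting point $\Theta_nx$, gives (ii) for
the pair $(\Phi_n\circ\Theta_n,\Psi_n\circ\Theta_n)$, with $\eps=k_n^{r+1}$ and
$E=\cE(t,\cdot)$.  Theorem~\ref{thm:w2} with $p=p_t$ proves \eqref{eq:claim}.

By Corollary~\ref{cor:main} we can choose $k_n\le h_n$ with
$|\Delta(w_n,t_n,k_n)-R(w_n,t_n)|\le1/n$.  Then \eqref{eq:claim} gives
$R(w_n,t_n)\to\ell$.  Taking $k_n=h_n$ instead gives
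$\Delta(w_n,t_n,h_n)\to\ell$, a contradiction.
\end{proof}

\end{document}
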